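# Why Does a Federated Round Approach the Client Optima? A Gram-Matrix Proof of the LA-FedAVG Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging combines models that are each pulled toward a different client optimum. The main theorem of Lei, Yang, Qiu, Zhang, Ma and Liu expresses the progress of one round as a quadratic form in a matrix of cosines. This note proves it from one observation: that matrix is a difference of two Gram matrices. The proof also removes an erroneous normalizing factor from the printed statement. The same observation has two further uses: 1) it replaces the decoupling argument for the expected descent by an exact formula; and 2) it gives a sharp radius outside which every round makes progress.

## 1 Introduction

In federated optimization [2], a set $\mathcal S$ of $N$ clients with losses $f_i$ solves

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1N\sum_{i\in\mathcal S}f_i(x).$$

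Lei et al. [1] study non-iid data through the positions of the clients' local optima. Their main result, the LA-FedAVG theorem [1, Theorem 4.1], computes how one round changes the squared distance to the weighted center of those optima. Their trajectory analysis and their theorems on drift correction and momentum depend on it.

The purpose of this note is to simplify its proof. The original argument expands two double sums, rewrites every term through lengths and angles, and subtracts term by term. Factoring the matrix avoids that computation. The identity is elementary, and both proofs ultimately rest on bilinearity of the inner product. The largest saving comes in the theorem's corollary on expected descent, where the factorization makes the decoupling lemma unnecessary. No result of [1] is used in any proof below.

### 1.1 Theoretical conclusions

- **Lower Bound (Theorem 3.1).** Omitting the last step of the lower-bound argument in [1] gives a stronger conclusion.
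- **Single-Round Identity (Theorem 4.1).** This is the main theorem, with its normalization corrected. It holds for arbitrary local solvers, participating sets and aggregation weights.
- **Trajectory and Expected Descent (Corollaries 4.2–4.4).** The factorization determines when the cosine matrix is positive semidefinite, where descent is guaranteed, and how large the descent is on average.
- **Correction and Momentum (Theorem 4.5).** One substitution replaces the two separate expansions in [1].

### 1.2 Research Setting

Fix a round $t$ and label its participants $1,\dots,n$. They have weights $\rho_i\ge0$ with $\sum_i\rho_i=1$. Client $i$ starts at $x_t$, and its local solver produces $y_i$. The pseudo-gradient is $\mathbb G=x_t-\sum_i\rho_iy_i$. The three families of methods in [1] all have the form

$$x_{t+1}=x_t-\theta\,\mathbb G+e,\qquad \theta\in\mathbb R,\quad e\in\mathbb R^d. \tag{1}$$

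**Local adaptive methods (LA).** Here $\theta=1$ and $e=0$, so $x_{t+1}=\sum_i\rho_iy_i$. This update is called LA-FedAVG.

**Drift correction methods (DC).** Client $i$ returns $y_i+h_i$, and the server uses step size $\eta$. Thus $\theta=\eta$ and $e=\eta\mathbb H$, where $\mathbb H=\sum_i\rho_ih_i$.

**Server adaptive methods (SA).** The server keeps a momentum vector $d^t=(1-\beta)\mathbb G+\beta d^{t-1}$. It moves by $-\eta[(1-\nu)\mathbb G+\nu d^t]$, where the scalar $\eta$ may be chosen adaptively. Thus $\theta=\eta(1-\nu\beta)$ and $e=-\eta\nu\beta\,d^{t-1}$.

## 2 Basic Assumptions on Local Optimal Points

**Assumption 2.1 (Local optima).** Each client has a local optimum $x_i^*$, which may depend on the round.

Denote the center and spread of these points, over all clients and over the participants respectively, by

$$\bar x=\frac1N\sum_{i\in\mathcal S}x_i^*,\qquad \mathcal H=\frac1N\sum_{i\in\mathcal S}\|x_i^*-\bar x\|^2,$$

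$$c=\sum_{i=1}^n\rho_ix_i^*,\qquad \mathcal H_\rho=\sum_{i=1}^n\rho_i\|x_i^*-c\|^2.$$

Since $\sum_i\rho_i(x_i^*-c)=0$, every $x$ satisfies the usual variance identity

$$\sum_i\rho_i\|x-x_i^*\|^2=\|x-c\|^2+\mathcal H_\rho. \tag{2}$$

**Assumption 2.2 (Local descent).** The vectors $\delta_i=x_t-x_i^*$ and $\delta_i^K=y_i-x_i^*$ satisfy $\|\delta_i^K\|=\sigma_i\|\delta_i\|$ with $0\le\sigma_i\le1$.

Equivalently, there are unit vectors $u_i,v_i$ with

$$\delta_i=\|\delta_i\|\,u_i,\qquad \delta_i^K=\sigma_i\|\delta_i\|\,v_i. \tag{3}$$

By definition, $\cos(\delta_i,\delta_j)=u_i^\top u_j$ and $\cos(\delta_i^K,\delta_j^K)=v_i^\top v_j$. A zero vector may be assigned any unit direction.

## 3 Lower Bound from the Spread of Local Optima

The lower bound of [1] is independent of the single-round identity. It is included for completeness, and the Taylor argument is theirs.

**Theorem 3.1 (Lower bound).** Suppose each $f_i$ is $C^2$ with positive definite Hessian on an open convex neighborhood of $x_i^*$. Let $x$ lie in all these neighborhoods, and put $\bar f=\frac1N\sum_if_i(x_i^*)$. Then there are points $z_i$ on the segments from $x_i^*$ to $x$ such that, with $\lambda_i=\lambda_{\min}(\nabla^2f_i(z_i))$,

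$$F(x)-\bar f\ \ge\ \frac1{2N}\sum_{i\in\mathcal S}\lambda_i\|x-x_i^*\|^2\ \ge\ \frac1{2N}\sum_{i\in\mathcal S}\lambda_i\big(\|x_i^*-\bar x\|-\|x-\bar x\|\big)^2. \tag{4}$$

If all $\lambda_i\ge\lambda$, then also

$$F(x)\ge\bar f+\frac\lambda2\big(\mathcal H+\|x-\bar x\|^2\big). \tag{5}$$

*Proof.* Since $\nabla f_i(x_i^*)=0$, Taylor's formula gives

$$f_i(x)-f_i(x_i^*)=\tfrac12(x-x_i^*)^\top\nabla^2f_i(z_i)(x-x_i^*)\ge\tfrac{\lambda_i}{2}\|x-x_i^*\|^2.$$

Averaging gives the first inequality in (4), and the second is the reverse triangle inequality. For (5), apply (2) with uniform weights on $\mathcal S$ to the first inequality. ∎

### 3.1 Results Analysis

The outer inequality in (4) is [1, Theorem 3.1]. Its right side can vanish even when the optima differ. For the two clients

$$f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2, \tag{6}$$

it equals $\frac12(1-|x|)^2$, which is zero at $x=\pm1$. Bound (5) gives the exact value $F(x)=\frac12(1+x^2)$ and therefore excludes a perfect fit.

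## 4 Single-Round Theorems of Local Optimal Points

Theorem 4.1 treats plain averaging. Theorem 4.5 then adds a server step size and a correction. The corollaries are proved in Appendix B.

### 4.1 Theorem of LA-FedAVG: Proof and Trajectory

**Theorem 4.1 (LA-FedAVG).** Under Assumptions 2.1 and 2.2, define

$$w_i=\rho_i\|\delta_i\|,\qquad A_{ij}=\cos(\delta_i,\delta_j)-\sigma_i\sigma_j\cos(\delta_i^K,\delta_j^K).$$

Then the update $x_{t+1}=\sum_i\rho_iy_i$ satisfies

$$\|x_{t+1}-c\|^2=\|x_t-c\|^2-w^\top Aw. \tag{7}$$

*Proof.* Let $U$ have columns $u_i$, and let $V$ have columns $\sigma_iv_i$. The definition of $A$ and equation (3) read

$$A=U^\top U-V^\top V,\qquad Uw=\sum_i\rho_i\delta_i=x_t-c,\qquad Vw=\sum_i\rho_i\delta_i^K=x_{t+1}-c.$$

Hence $w^\top Aw=\|Uw\|^2-\|Vw\|^2$, which is (7). ∎

The proof in [1] takes every $\rho_i>0$ and needs nonzero vectors for its angles. This proof needs neither restriction. It also does not use $\sigma_i\le1$ or the optimality of $x_i^*$. From now on, write $\Delta=w^\top Aw$.

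#### 4.1.1 The Role of Normalization

In [1], the last term of (7) is printed as $n^{-2}(\mathcal P\cdot X)^\top A(\mathcal P\cdot X)$. Here $\mathcal P$ is the weight vector, the product is entrywise, and the entries of $X$ are the lengths $\|\delta_i\|$, as the last line of the proof there shows.

If $\mathcal P$ lists the rescaled weights $n\rho_i$, the printed formula is exactly (7). If $\mathcal P$ lists the $\rho_i$, as stated in [1], the factor $n^{-2}$ is an error. It enters when the first squared norm is expanded.

For example, take (6) with equal weights, $x_t=2$, and one local gradient step of size $\frac12$. Then $c=0$, $x_{t+1}=1$, $w=(\frac12,\frac32)$, and every entry of $A$ is $\frac34$. So $\Delta=3$ and (7) reads $1=4-3$, whereas the extra factor would give $1=4-\frac34$.

In general, (7) shows that the literal formula holds exactly when $n=1$ or $\Delta=0$. The correction does not affect the sign of the descent.

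#### 4.1.2 Trajectory Analysis

Lei et al. discuss the definiteness of $A$ through its individual entries. The factorization gives an exact criterion, which is a case of Douglas's lemma [3].

**Corollary 4.2 (Semidefiniteness).** Suppose all $\delta_i\ne0$. Then $A\succeq0$ if and only if a single matrix $C$ of operator norm at most $1$ satisfies $\delta_i^K=C\delta_i$ for every $i$.

This condition can fail arbitrarily far from the optima. For two clients with all cosines equal to $1$, one has $\det A=-(\sigma_1-\sigma_2)^2$. To guarantee descent, it is more useful to bound $\|Vw\|$ directly.

#### 4.1.3 Descent Region and Heterogeneity

**Corollary 4.3 (Sharp radius).** Suppose all $\sigma_i\le\sigma<1$, and put $R=\sigma\sqrt{\mathcal H_\rho/(1-\sigma^2)}$. Then

$$\Delta\ge(1-\sigma^2)\big(\|x_t-c\|^2-R^2\big).$$

If the participants, weights, optima and bound $\sigma$ stay fixed across rounds, then

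$$\|x_t-c\|^2-R^2\le\sigma^{2t}\big(\|x_0-c\|^2-R^2\big).$$

For every $\sigma\in(0,1)$, there are two strongly convex quadratic clients whose averaged iterates start at $c$ and converge monotonically, along a line, to a point at distance exactly $R$ from $c$.

Thus a round can move away from $c$ only if it starts inside the ball of radius $R$. This is a rigorous counterpart of the oscillatory region described in [1]. The last assertion shows that the assumptions do not force oscillation inside that ball.

#### 4.1.4 Expected Descent

**Corollary 4.4 (Expected descent).** Condition on $x_t$, the participants, weights, optima and the numbers $\sigma_i$. If the directions $v_i$ are then pairwise independent with mean zero,

$$\mathbb E\Delta=\|x_t-c\|^2-\sum_i\sigma_i^2w_i^2. \tag{8}$$

If moreover $0\le\gamma_-\le\cos(\delta_i,\delta_j)\le\gamma_+$ for all $i\ne j$, then

$$w_{\min}^2\Big[\frac{1-\sigma_{\max}^2}{n}+\frac{n-1}{n}\gamma_-\Big]\le\frac{\mathbb E\Delta}{n^2}\le w_{\max}^2\Big[\frac{1-\sigma_{\min}^2}{n}+\frac{n-1}{n}\gamma_+\Big]. \tag{9}$$

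In [1, Corollary D.3], each $y_i$ is uniform in the ball of radius $\|\delta_i\|$ about $x_i^*$, and the proof treats the clients as independent and the $\sigma_i$ as fixed. Given the $\sigma_i$, the directions are independent and uniform on the sphere, so Corollary 4.4 applies.

The bounds stated there follow from (9), because $w_{\min}\ge\rho_{\min}\min_i\|\delta_i\|$ and $w_{\max}\le\rho_{\max}\max_i\|\delta_i\|$. For $n\ge2$, their unspecified coefficient $4\epsilon(1-\epsilon)$ can be taken to be $(n-1)/n$.

### 4.2 Theorem of Drift Correction and Server Adaptive Methods

Put $a=x_t-c$ and $m=a-\theta\mathbb G$. The quantity $\Delta$ still refers to the plain average of the $y_i$.

**Theorem 4.5 (DC and SA).** Under Assumptions 2.1 and 2.2, update (1) satisfies

$$\|x_{t+1}-c\|^2=\|a\|^2-2\theta(1-\theta)\langle a,\mathbb G\rangle-\theta^2\Delta+\langle2m+e,e\rangle. \tag{10}$$

*Proof.* Since $x_{t+1}-c=m+e$, the left side equals

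$$\|a\|^2-2\theta\langle a,\mathbb G\rangle+\theta^2\|\mathbb G\|^2+\langle2m+e,e\rangle.$$

Theorem 4.1 gives $\Delta=\|a\|^2-\|a-\mathbb G\|^2$, that is, $\|\mathbb G\|^2=2\langle a,\mathbb G\rangle-\Delta$. Substituting gives (10). ∎

In particular, adding $e$ brings the update strictly closer to $c$ exactly when $\|e\|^2<-2\langle m,e\rangle$. The choices of $(\theta,e)$ in Section 1.2 give Theorems 4.3 and 4.5 of [1]. Appendix B.4 matches the notation.

## Appendix A. Related Work: Gram Matrices and Client Optima

The single-round framework, the matrix $A$ and the identities reproved here are due to Lei et al. [1]. Theirs is the only earlier proof of Theorem 4.1 that I know.

### A.1 Gram-Matrix Methods

Encoding an optimization step by a Gram matrix is standard in performance estimation, as in Taylor, Hendrickx and Glineur [4]. Douglas [3] proved the equivalence of majorization and factorization behind Corollary 4.2, and Appendix B.1 repeats his argument in finite dimensions. Bousselmi, Hendrickx and Glineur [5] develop such interpolation conditions for linear operators in optimization.

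### A.2 Fixed Points and Locations of Minimizers

Zamani, Glineur and Hendrickx [6, Theorem 4.1] characterize the possible minimizers of a sum from the minimizers of its summands. For $L$-smooth, $\mu$-strongly convex summands, their condition is

$$\Big\|\sum_i(x-x_i^*)\Big\|\le\frac{L-\mu}{L+\mu}\sum_i\|x-x_i^*\|.$$

This is a stationary version of the first inequality in Appendix B.2, and the closest precedent for Corollary 4.3.

Malinovsky et al. [7, Theorem 2.11] prove linear convergence to a fixed point when the local operators are fixed contractions. Corollary 4.3 assumes only contraction toward each client's own optimum, and concludes only attraction to a ball. Charles and Konečný [8] and Wang [9] bound the distance from the limit of local update methods to the minimizer of $F$.

## Appendix B. Proofs

### B.1 Corollary 4.2

By the factorization, $A\succeq0$ means that $\|Vz\|\le\|Uz\|$ for every $z\in\mathbb R^n$. In that case, $Uz\mapsto Vz$ is a well-defined linear map of norm at most $1$ on the range of $U$. Extending it by zero on the orthogonal complement gives $C$ with $CU=V$ and $\|C\|\le1$. Conversely, any such $C$ gives $\|Vz\|\le\|Uz\|$.

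Since all $\delta_i\neq0$, equation (3) shows that $CU=V$ is equivalent to $C\delta_i=\delta_i^K$ for all $i$. ∎

### B.2 Corollary 4.3

The triangle inequality, Jensen's inequality and (2) give

$$\|Vw\|^2\le\Big(\sum_i\rho_i\sigma_i\|\delta_i\|\Big)^2\le\sigma^2\sum_i\rho_i\|\delta_i\|^2=\sigma^2\big(\|x_t-c\|^2+\mathcal H_\rho\big).$$

Since $\sigma^2\mathcal H_\rho=(1-\sigma^2)R^2$, this says

$$\|x_{t+1}-c\|^2-R^2\le\sigma^2\big(\|x_t-c\|^2-R^2\big).$$

Rearranging proves the first assertion, and iterating proves the second.

For sharpness, take two equally weighted clients in $\mathbb R^2$. Put $s=\sqrt{1-\sigma^2}$ and

$$x_\pm^*=(\pm1,0),\qquad M_\pm=\begin{pmatrix}-\sigma&\mp s\\ \mp s&\sigma\end{pmatrix},\qquad f_\pm(x)=\tfrac12(x-x_\pm^*)^\top(I-\sigma M_\pm)(x-x_\pm^*).$$

Then $c=0$, $\mathcal H_\rho=1$ and $R=\sigma/s$. Each $M_\pm$ is symmetric and orthogonal, so $f_\pm$ is strongly convex. One gradient step of size $1$ gives $\delta_\pm^K=\sigma M_\pm\delta_\pm$, so $\sigma_\pm=\sigma$.

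At $x_t=(0,q_t)$,

$$M_\pm\delta_\pm=\big(\pm(\sigma-sq_t),\ s+\sigma q_t\big),\qquad\text{hence}\qquad x_{t+1}=(0,\ \sigma s+\sigma^2q_t).$$

Starting from $q_0=0$ gives $q_t=R(1-\sigma^{2t})$, which increases to $R$. ∎

### B.3 Corollary 4.4

For $i\ne j$, independence gives $\mathbb E[v_i^\top v_j]=0$. Therefore

$$\mathbb EA=U^\top U-\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),$$

which proves (8). This matrix has $n$ diagonal entries $1-\sigma_i^2$ and $n(n-1)$ off-diagonal entries in $[\gamma_-,\gamma_+]$. All are nonnegative, so $w_{\min}^2\le w_iw_j\le w_{\max}^2$ gives (9). ∎

### B.4 Notation for Theorem 4.5

Put $b=a-\mathbb G$. The proofs in [1] use $\delta_{\mathcal S_t}=a$, $\delta_{\mathcal S_t}^K=b$ and $\sigma_\Delta=\|b\|/\|a\|$.

For DC, the definitions of their coefficients $\wp,\hbar,\eth$ become

$$\wp\|a\|^2=2(1-\theta)\langle a,\mathbb G\rangle,\qquad \hbar\|a\|\|\mathbb H\|=-\langle m,\mathbb H\rangle,\qquad -\eta\,\eth\|\mathbb H\|=\langle2m+e,e\rangle.$$

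The right side of (10) is therefore $(1-\eta\wp)\|a\|^2-\eta(\eta\Delta+\eth\|\mathbb H\|)$, as in [1, Theorem 4.3].

For SA, their definitions likewise become

$$\wp_{\nu,\beta}^{\phi,t}\|a\|^2=2\theta(1-\theta)\langle a,\mathbb G\rangle,\qquad -\eta\nu\beta\,\eth_\phi\|d^{t-1}\|=\langle2m+e,e\rangle.$$

The factor multiplying $\Delta$ is $\theta^2=\eta^2(1-\nu\beta)^2$. This agrees with the final computation in the proof of [1, Theorem 4.5], whose statement omits the square on $1-\nu\beta$.
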